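\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}

\title{\bf Optimality Preservation under Constrained Exploration in Unknown Stochastic Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A supervisor that restricts the action sequences of a learning agent may keep it from finding an optimal policy of the unrestricted problem. Chen (2023) characterized optimality preservation by a covering condition, which is checked on a known deterministic environment. We remove both assumptions on the environment. We first show that, in a stochastic environment, covering is equivalent to the convergence of $Q$-learning and to the existence of any consistent learner. We then determine exactly which regular specifications preserve optimality in (a) every communicating environment, (b) every communicating environment in which repeating an action sequence can always bring the agent back, and (c) every environment in which actions can fail. Each condition is tested in nearly linear time from the specification alone. Under condition (b), the cost of the constraint in measure-preserving environments is a factor that does not depend on the environment; for visit frequencies this factor is linear in the size of the specification, which is the best possible order. Optimality preservation in all mazes is also decidable, and optimality preservation in all communicating environments of a given size is coNP-complete.

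\vspace*{0.2in}
\noindent{\bf Keywords}
{\em Constrained exploration, optimality preservation, model-free learning, automata, Stallings folding}
\end{abstract}

\section{Introduction}

An off-policy method such as $Q$-learning can learn the value of behavior that the agent never exhibits. It only needs each state-action pair to be tried again and again. The agent can therefore obey a rule on its action sequences throughout training and still learn the optimal values of the problem without the rule. Chen \cite{chen} called these values the {\em intrinsic optimums}, and called a supervisor that leaves every pair open to a visit {\em optimality-preserving}.

\subsection{The model-free preservation problem}

The main theorem of \cite{chen} (Theorem 5.1 there) states that a supervisor enforcing a specification $\cL$ in a deterministic environment $\bG$ is optimality-preserving exactly when $\cL$ {\em covers} $\bG$, meaning that each state-action pair is executed along some string of $\cL$. The accompanying test uses the transition structure of $\bG$. In reinforcement learning this structure is usually stochastic and unknown, and \cite{chen} identifies the need for a known deterministic model as its key limitation. A qualitative fact about the environment can sometimes replace the model.

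\begin{example}\label{ex:maze}
A robot in a connected grid with unknown walls may not move {\sf right} twice in a row. A move into a wall leaves it in place. Between two {\sf right} moves it can insert {\sf up}, followed by {\sf down} if {\sf up} changed its position. It can thus imitate every unconstrained route, whatever the map may be.
\end{example}

This leads to the following problem. {\em Given a specification and a class of environments, decide whether optimality is preserved in every member of the class.} The main classes below contain environments of every size, so the problem cannot be solved by applying the covering test to each member.

\subsection{Literature survey}

Shielding \cite{alshiekh} enforces a specification during learning by removing actions. Recent work builds shields for unknown Markov decision processes from estimated models \cite{hamel,brorholt}. Raman, Shagrithaya and Bhatnagar \cite{raman} enforce automaton constraints on action sequences in stochastic environments, and allow uncontrollable actions. These works aim at safety, or at the best policy among those that obey the constraint. We know of no earlier criterion that certifies recovery of the unconstrained optimum from the specification alone.

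\subsection{Novelty, key limitation, and application context}

Theorem \ref{th:cover} extends Chen's theorem to stochastic environments and arbitrary prefix-closed specifications. It also shows that covering is necessary for every learning method, and not only for one convergence argument. Our main result, Theorem \ref{th:main}, then eliminates the model. It gives the first three rows of Table \ref{tab:results}, and Section \ref{sec:other} gives the last two. Theorem \ref{th:cost} bounds the extra exploration that the constraint causes.

\begin{table}[h]
\centering\small
\caption{When a specification preserves optimality in all communicating environments of a given kind. A component is a strongly connected component of the specification automaton.}
\label{tab:results}
\begin{tabular}{l|l}\hline
Prior knowledge & Exact answer\\ \hline
None & some component is complete\\
Returning (e.g., measure-preserving) & some component has a complete folding\\
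Every action can fail & some component uses every action\\
Maze & decidable in exponential time\\
At most $n$ states & coNP-complete, already for $n=4$\\ \hline
\end{tabular}
\end{table}

The key limitation is that, as in \cite{chen}, the supervisor reads actions and does not observe states. This suits constraints that belong to the agent, such as limits of its actuators. Such a constraint can be certified once and then used in any environment of the class.

\subsection{Related work}

The closest mathematical results concern skew products. Bufetov \cite{bufetov} showed that strict irreducibility of a Markov chain makes its skew product with every ergodic family of measure-preserving maps ergodic. Lummerzheim, Pogorzelski and Zimmermann \cite{lpz} proved a converse; see also \cite{tz}. Berth\'e et al.\ \cite{berthe} give a related sufficient condition for shifts of finite type and finite groups. These results concern deterministic maps and ergodicity of the whole product. Covering is a weaker requirement, our environments are stochastic, and our automata need not be strongly connected or of finite type.

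Folding is due to Stallings \cite{stallings}, and Touikan \cite{touikan} showed that it takes nearly linear time. Extending a folded graph to a permutation action is the standard proof of M.~Hall's theorem \cite{stallings}. Our returning property corresponds to the condition in Pin's description of the regular languages that are open in the pro-group topology \cite{pin}. Lemmas \ref{lem:group} and \ref{lem:layers} are elementary relatives of results on products of subgroups of free groups \cite{rz,olshanskii,shusterman}, which we do not use. Section \ref{sec:cost} uses comparison of Dirichlet forms \cite{dsc}. The counting method for mazes follows Martynova's treatment of graph-walking automata \cite{martynova}.

\subsection{Organization}

Section \ref{sec:prelim} defines components and folding. Section \ref{sec:model} treats a single stochastic environment. Section \ref{sec:main} proves the model-free criteria, and Section \ref{sec:cost} gives quantitative bounds. Section \ref{sec:other} treats mazes and environments of bounded size. Sections \ref{sec:discussion} and \ref{sec:conclusion} contain the discussion and conclusion. One estimate is proved in Appendix A.

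\section{Preliminaries}\label{sec:prelim}

Let $\cA$ be a finite set of at least two actions, and let $\cA^*$ be the set of finite strings over $\cA$. A {\em specification} is a nonempty prefix-closed language $\cL\subseteq\cA^*$. A regular specification is given by a deterministic automaton $\bH$ with state set $\cQ$, initial state $q^\circ$ and partial transition function $(q,a)\mapsto q\cdot a$. Thus $l\in\cL$ exactly when $q^\circ\cdot l$ is defined. We assume that every state of $\bH$ is reachable, and write $m=|\cQ|$.

A {\em component} is a strongly connected component of $\bH$, possibly a single state without a loop. Its {\em internal} transitions are those with both ends in it. A path in $\bH$ passes from one component to another at most $m-1$ times. A component is {\em complete} if each of its states has an internal transition for every action. It {\em uses} an action if that action labels one of its internal transitions.

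\begin{definition}
Let $C$ be a component. Start with the partition of $C$ into singletons, and apply the following rules, as long as possible, to pairs of internal transitions with the same label.
\begin{itemize}
\item[(1)] If the sources lie in one class and the targets do not, merge the classes of the targets.
\item[(2)] If the targets lie in one class and the sources do not, merge the classes of the sources.
\end{itemize}
Write $[q]$ for the final class of $q$. The {\em folding} of $C$ is the automaton on the classes with $[q]\cdot a=[q\cdot a]$ for each internal transition $(q,a)$. It is {\em complete} if every action is defined at every class.
\end{definition}

The final partition is the finest one to which neither rule applies, so the order of the merges is immaterial. Each action is a partial injection on the classes. In a complete folding, each action is therefore a permutation of the classes.

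\section{Stochastic Model of Constrained Learning}\label{sec:model}

\subsection{Constrained learning behavior}

An {\em environment} $\bG$ has a finite state set $\cS$, a stochastic matrix $P_a$ for each action $a$, a possibly empty set $\cS^\bullet$ of goal states, and an initial state $s^\circ\notin\cS^\bullet$. For $U\subseteq\cS$ put
\[
U\cdot a=\{t : P_a(s,t)>0\mbox{ for some }s\in U\setminus\cS^\bullet\}.
\]
Extend this notation to strings, and identify a state with its singleton. We assume that every state belongs to $s^\circ\cdot w$ for some string $w$. A {\em pair} is an element of $(\cS\setminus\cS^\bullet)\times\cA$. Given a reward function $\rho$ on pairs and a discount factor $\gamma\in(0,1)$, let $Q^*$ denote the optimal state-action values of the unconstrained problem. Goal states have value zero.

After the string $l$ has been executed in the current episode, the supervisor enables the set $\Pi(l)=\{a:la\in\cL\}$. This is the effective supervisor of \cite{chen}. Each episode starts at $s^\circ$ and ends at a goal state or when $\Pi(l)$ is empty. To ensure that episodes are finite, we also stop after each step with a fixed probability $\theta\in(0,1)$, independently of everything else. The behavior policy may depend on the whole past, but gives each enabled action probability at least some fixed $\epsilon>0$.

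\begin{definition}
The specification $\cL$ {\em covers} the pair $(s,a)$ if there is a string $l$ with $s\in s^\circ\cdot l$ and $la\in\cL$. It {\em covers} $\bG$ if it covers every pair.
\end{definition}

For deterministic $\bG$ this is the definition in \cite{chen}, with the explicit convention that a trajectory cannot continue past a goal state. If $\bG$ and $\bH$ are known, covering is decided by a graph search in $\cQ\times\cS$.

\subsection{Optimality in a constrained learning process}

A {\em learner} is any randomized procedure that takes enabled actions, observes states and rewards, and outputs a policy after each episode. It is {\em consistent} if, for every reward function, the unconstrained value of its output at $s^\circ$ converges in probability to the optimal value.

\begin{theorem}\label{th:cover}
For any environment $\bG$ and specification $\cL$, the following are equivalent.
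\begin{itemize}
\item[(i)] $\cL$ covers $\bG$.
\item[(ii)] Every pair is visited with positive probability.
\item[(iii)] Almost surely, every pair is visited infinitely often.
\item[(iv)] For every reward function, $Q$-learning converges to $Q^*$ almost surely. Here the $n$th update of a pair has step size $1/n$, and the maximum in the update is over all of $\cA$.
\item[(v)] A consistent learner exists, where the learner may know $\bG$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i), and fix a pair $(s,a)$. Choose $l$ with $la\in\cL$, and a trajectory from $s^\circ$ to $s$ under $l$ whose transition probabilities have product $p>0$. Conditionally on the past, each episode visits $(s,a)$ with probability at least $\epsilon^{|l|+1}(1-\theta)^{|l|}p$. The conditional Borel--Cantelli lemma gives (iii). Clearly (iii) implies (ii), and (ii) implies (i).

In a finite discounted problem, $Q$-learning with these step sizes converges almost surely whenever every pair is updated infinitely often, even if the choice of pairs depends on the past \cite{watkins,tsitsiklis}. So (iii) implies (iv). Under (iv) the greedy policy is eventually optimal, which gives (v).

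Finally, suppose that $(s,a)$ is not covered. For a policy $\pi$, let $d(\pi)$ be its expected discounted number of visits to $(s,a)$ from $s^\circ$. The maximum $d^*$ of $d$ is positive because $s$ is reachable. The minimum is zero because $|\cA|\ge2$. Consider the two reward functions that equal $+1$ and $-1$, respectively, at $(s,a)$ and vanish elsewhere. The losses of $\pi$ relative to the optimum are $d^*-d(\pi)$ and $d(\pi)$. A learner sees only zero rewards in both cases, so its outputs have the same distribution. The two losses cannot both tend to zero in probability, and (v) fails.
\end{proof}

For deterministic $\bG$ and regular $\cL$, the equivalence of (i) and (ii) is Chen's theorem. We say that $\cL$ {\em preserves optimality} in $\bG$ when (i)--(v) hold.

\section{Optimality Preservation without a Model}\label{sec:main}

From now on $\cL$ is regular and is given by $\bH$.

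\subsection{Classes of environments}

An environment is {\em communicating} if $\cS^\bullet=\varnothing$ and every state can be reached from every other. In such an environment a target may pay a reward, or move the agent back to the start, but does not end the episode. Goal states that end the episode are treated in Proposition \ref{prop:goals}.

\begin{definition}
A communicating environment is {\em returning} if, for every state $s$ and string $w$, there is an $n\ge1$ with $s\in s\cdot w^n$. An environment is
\begin{itemize}
\item {\em lazy} if $P_a(s,s)>0$ for every pair $(s,a)$;
\item {\em measure-preserving} if a positive probability vector $\mu$ satisfies $\mu P_a=\mu$ for all $a$;
\item a {\em permutation environment} if every $P_a$ is a permutation matrix.
\end{itemize}
\end{definition}

Permutation environments, such as tori and Cayley graphs, preserve the uniform measure. Lazy communicating environments are returning, with $n=1$. Measure-preserving communicating environments are also returning: the transition matrix of $w$ has a positive invariant vector, and hence no transient state.

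Taking a common multiple of the exponents shows that, in a returning environment, for every $w$ there is an $n\ge1$ such that
\begin{equation}\label{eq:return}
U\subseteq U\cdot w^n\qquad\mbox{for all }U\subseteq\cS .
\end{equation}

\subsection{Folding and reachable sets}

For a component $C$ and a set $R\subseteq C\times\cS$, write $R_q=\{s:(q,s)\in R\}$. Call $R$ {\em closed} if $R_q\cdot a\subseteq R_{q\cdot a}$ for every internal transition $(q,a)$.

\begin{lemma}\label{lem:fold}
Let $\bG$ be returning, and let $R\subseteq C\times\cS$ be closed and nonempty. Then $R_q$ depends only on the class $x=[q]$. Writing it as $R_x$, we have $R_x\cdot a=R_{x\cdot a}$ whenever $x\cdot a$ is defined. If the folding of $C$ is complete, then $\bigcup_xR_x=\cS$.
\end{lemma}

\begin{proof}
Let $q\cdot a=q'$ be internal, and let $v$ label a path in $C$ from $q'$ to $q$. By (\ref{eq:return}) and closedness, for a suitable $n$,
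\[
R_{q'}\subseteq R_{q'}\cdot(va)^{n-1}va\subseteq R_q\cdot a .
\]
Hence $R_q\cdot a=R_{q'}$ for every internal transition.

Let $p\cdot a=p'$ be another internal transition with label $a$. If $R_p=R_q$, then $R_{p'}=R_{q'}$ by what was just shown. If $R_{p'}=R_{q'}$, then for a suitable $n$,
\[
R_p\subseteq R_p\cdot(av)^n=R_{q'}\cdot v(av)^{n-1}\subseteq R_q ,
\]
and $R_p=R_q$ by symmetry. So each merge joins classes on which the sets $R_q$ agree. This proves the first two claims.

If the folding is complete, the nonempty set $\bigcup_xR_x$ is mapped into itself by every action. Since $\bG$ is communicating, this set is $\cS$.
\end{proof}

The next two lemmas construct an environment in which optimality is lost. It is not enough to treat each component separately, because the agent may use several components in turn.

\begin{lemma}\label{lem:group}
Suppose that no component has a complete folding. Then there are a finite group $\Gamma$, a surjective morphism $\psi:\cA^*\to\Gamma$ and an element $g\ne1$ such that $\psi(w)\ne g$ whenever $w$ labels a path inside a component.
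\end{lemma}

\begin{proof}
Put $M=m^2+1$. In the folding of a component $C$, some action $c$ is undefined at some class $x$. Attach to $x$ a directed path of new points, with all edges labeled $c$, so that the resulting set $\Omega_C$ has exactly $M$ points. Every action is still a partial injection. Extend each to a permutation of $\Omega_C$. These permutations act transitively, since the underlying graph is connected.

Let $\Gamma$ be the group that the actions generate on the disjoint union of the sets $\Omega_C$. The natural morphism $\psi$ is surjective because $\Gamma$ is finite. If $w$ labels a path from $p$ to $q$ inside $C$, then $\psi(w)$ sends $[p]$ to $[q]$. By transitivity, exactly $|\Gamma|/M$ elements do so. There are at most $m^2<M$ choices of $(p,q)$ over all components, so some $g$ occurs for none of them. The choice $p=q$ shows that $g\neq1$.
\end{proof}

\begin{lemma}\label{lem:layers}
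If no component has a complete folding, then $\cL$ fails to cover some communicating permutation environment.
\end{lemma}

\begin{proof}
Take $\Gamma,\psi,g$ from Lemma \ref{lem:group}, and fix an action $a$. Let $\cS=\Gamma\times\{0,\dots,m\}$ and $s^\circ=(1,0)$. We call the second coordinate the {\em layer}. For $0\le i<m$, let $\sigma_i$ exchange $(g,i)$ and $(1,i+1)$. These transpositions are disjoint because $g\ne1$. An action $b\ne a$ sends $(y,i)$ to $(y\psi(b),i)$. The action $a$ first applies $\sigma_0\cdots\sigma_{m-1}$ and then multiplies the first coordinate by $\psi(a)$. All actions are permutations.

Without the transpositions, the orbits would be the layers. Insert $\sigma_0,\sigma_1,\dots$ one at a time. Just before $\sigma_i$ is inserted, its two points lie in different orbits, and hence on different cycles of $a$. Inserting it joins these two cycles and leaves the other cycles unchanged. It therefore joins the two orbits. At the end there is one orbit, so the environment is communicating.

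Suppose that a string $l\in\cL$ leads to layer $m$. A step changes the layer by at most one, and a step within a layer multiplies the first coordinate by the image of its action. For $0\le i<m$, let $\tau_i$ be the step at which layer $i+1$ is first entered. Just before this step the state is $(g,i)$. In particular, the steps before $\tau_0$ spell a string with image $g$.

For $i\ge1$, let $\tau'_i$ be the last step before $\tau_i$ that enters layer $i$. It comes from layer $i-1$, so it has label $a$ and arrives at $(\psi(a),i)$. Hence the steps $\tau'_i,\dots,\tau_i-1$ also spell a string with image $g$. Since $\tau_i'\ge\tau_{i-1}$, we have found $m$ disjoint substrings of $l$ with image $g$. By Lemma \ref{lem:group}, the path of $l$ in $\bH$ changes component during each of them. This is impossible, so no pair in layer $m$ is covered.
\end{proof}

\subsection{Optimality preservation}

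We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\cL$ be given by an automaton $\bH$ with $m$ states.
\begin{itemize}
\item[(a)] $\cL$ preserves optimality in every communicating environment if and only if some component is complete. Otherwise it fails in a deterministic communicating environment with $m$ states.
\item[(b)] $\cL$ preserves optimality in every returning environment if and only if some component has a complete folding. Otherwise it fails in a communicating permutation environment.
\item[(c)] $\cL$ preserves optimality in every lazy communicating environment if and only if some component uses every action.
\end{itemize}
Each condition can be tested in time $O(m|\cA|\log(m+1))$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:cover}, it suffices to argue about covering.

(a) For the {\sf IF} case, let $u$ lead from $q^\circ$ into a complete component. Then $u\cA^*\subseteq\cL$. Every state can be reached from a state in $s^\circ\cdot u$, so every pair is covered.

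For the {\sf ONLY-IF} case, suppose that no component is complete. Use $\bH$ itself as the environment, with each undefined transition redirected to $q^\circ$. From any state one can reach a component that no transition of $\bH$ leaves. This component is not complete, so it has an undefined transition, which now leads to $q^\circ$. The environment is therefore communicating. Along a string of $\cL$ its state equals the state of $\bH$, so no redirected pair is covered.

(b) For the {\sf IF} case, let $C$ have a complete folding, and put
\[
R=\{(q,s)\in C\times\cS : q=q^\circ\cdot l\mbox{ and }s\in s^\circ\cdot l\mbox{ for some }l\in\cL\}.
\]
This set is closed and nonempty. Fix a pair $(s,a)$. By Lemma \ref{lem:fold}, $s\in R_x$ for some class $x$. By completeness, $a$ is defined at some $q\in x$. Since $R_q=R_x$, there is a string $l$ with $s\in s^\circ\cdot l$ and $q^\circ\cdot l=q$. Thus $la\in\cL$. The {\sf ONLY-IF} case is Lemma \ref{lem:layers}.

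(c) For the {\sf IF} case, let $C$ use every action. Fix a pair $(s,a)$ and a string $w$ with $s\in s^\circ\cdot w$. In $\bH$, go to $C$ and then walk inside $C$ through transitions labeled by the successive letters of $w$. Finish at a state where $a$ is defined. The resulting string $l$ contains $w$ as a subsequence, and $la\in\cL$. With positive probability the letters of this subsequence take the environment to $s$ while all other letters leave its state unchanged. Hence $(s,a)$ is covered.

For the {\sf ONLY-IF} case, suppose that each component omits some action. Let $w=w_1\cdots w_N$ consist of $m$ copies of a string that lists all actions. Take the states $0,\dots,N$, with initial state $0$. At $i<N$, the action $w_{i+1}$ moves to $i+1$ with probability $1/2$. At $N$, each action moves to $0$ with probability $1/2$. In all other cases the state is unchanged. This environment is lazy and communicating. A string that can reach $N$ contains $w$ as a subsequence, so it has $m$ disjoint substrings that each contain every action. A path in $\bH$ with this label would change component $m$ times. So no string of $\cL$ reaches $N$.

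It remains to bound the running time. The components, and with them conditions (a) and (c), are found in linear time. For folding, store with each class one incoming and one outgoing internal transition per action, where these exist. Whenever two transitions compete for the same entry, keep one and queue their other endpoints for merging. Initialization queues $O(m|\cA|)$ requests. Each of the fewer than $m$ merges inspects $O(|\cA|)$ entries and queues $O(|\cA|)$ requests. A union--find structure gives the stated bound.
\end{proof}

Condition (b) is therefore exact for every class that lies between the communicating permutation environments and the returning ones. This includes the doubly stochastic and the measure-preserving communicating environments. The next proposition settles the case in which goal states end the episode.

\begin{proposition}\label{prop:goals}
Allow arbitrary goal sets, and do not assume communication. Then $\cL$ preserves optimality in every lazy environment if and only if some component uses every action. It preserves optimality in every permutation environment, or in every environment, if and only if $\cL=\cA^*$.
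\end{proposition}

\begin{proof}
The {\sf IF} case of Theorem \ref{th:main}(c) used only a trajectory from $s^\circ$ to $s$ through non-goal states, so the first claim follows. The language $\cA^*$ covers every environment. If $\cL\ne\cA^*$, choose $l\in\cL$ and $a$ with $la\notin\cL$. Take as states the prefixes $u$ of $l$ and their extensions $ub$ with $b\in\cA$. The empty string is the initial state, and the states that are not prefixes of $l$ are goals. Extend each partial injection $u\mapsto ub$ to a permutation. Only the string $l$ leads to the state $l$, so $(l,a)$ is not covered.
\end{proof}

\begin{remark}\label{rem:unc}
Suppose that the actions in a set $\cA_u$ cannot be disabled. Delete from $\bH$ every state from which some string over $\cA_u$ is undefined, and call the reachable part $\bH^\uparrow$. This is the supremal controllable sublanguage construction \cite{wr}. In an environment without goal states, a supervisor that always enables $\cA_u$ and keeps the agent in $\cL$ must avoid the deleted states. If $q^\circ$ survives, then $\bH^\uparrow$ is itself such a supervisor. Covering is monotone in the language. Hence some such supervisor preserves optimality throughout a class in Theorem \ref{th:main} if and only if $q^\circ$ survives and $\bH^\uparrow$ satisfies the corresponding condition.
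\end{remark}

\subsection{Illustrative scenarios}

Two specifications are studied in \cite{chen} on a $4\times4$ grid. The first forbids two consecutive {\sf right} moves. The second allows {\sf right} only immediately after {\sf down}. Each is given by a strongly connected automaton with two states, and neither satisfies (a). In both automata {\sf down} sends the two states to a common target, so the folding has one class and is complete. Both specifications thus preserve optimality on every torus and in every lazy environment. The second was shown in \cite{chen} to lose optimality on the deterministic grid. That loss disappears as soon as each move has a positive probability of failing.

For a further scenario, let a tethered robot keep its number of left turns minus right turns between $-K$ and $K$, where $K\ge1$. The automaton is a counter with $2K+1$ states. It is strongly connected and uses every action, but no folding rule applies. It satisfies (c) and violates (b).

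\begin{remark}
No further deterministic communicating environment can be added to the class in (b). In such an environment, some action $a$ is not a permutation, so some state $s$ is outside its image. Choose $b\ne a$ and allow $b$ only immediately after $a$. As in the second specification above, the folding is complete, but $(s,b)$ is not covered.
\end{remark}

\section{The Cost of Constrained Exploration}\label{sec:cost}

Covering does not say how often a pair is visited. We now bound this for a communicating measure-preserving environment with invariant vector $\mu$ and at least two states.

An unconstrained agent that chooses actions uniformly has transition matrix $P=|\cA|^{-1}\sum_aP_a$, and visits $(s,a)$ with long-run frequency $\mu(s)/|\cA|$. The symmetrization of $P$ is
\[
\widehat P(s,t)=\tfrac12\big(P(s,t)+\mu(t)P(t,s)/\mu(s)\big).
\]
Let $T$ be the largest expected commute time between two states under $\widehat P$. If the unconstrained walk is reversible, then $\widehat P=P$, and $T$ is at most twice its largest expected hitting time.

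Let $C$ be a component with $k$ states whose folding is complete and has $j$ classes. We construct a behavior policy from $C$ alone. Form two lists of simple directed cycles in $C$. The first has one cycle through each internal transition. The second has, for each class $x$ and action $a$, one cycle through an internal $a$-transition that starts in $x$. For each list, count how often each transition is used, and normalize the counts to sum to one. Let $\phi(q,a)$ be the average of the two results. The lists have total lengths at most $k^2|\cA|$ and $jk|\cA|$. Therefore
\begin{equation}\label{eq:flow}
\phi(q,a)\ge\phi_0:=\frac1{2k^2|\cA|},\qquad
\sum_{q\in x}\phi(q,a)\ge\frac1{2jk|\cA|},
\end{equation}
where the first bound holds for each internal transition, and the second for each class $x$ and action $a$.

Put $\nu(q)=\sum_a\phi(q,a)$ and $\beta(q,a)=\phi(q,a)/\nu(q)$. The policy $\beta$ takes action $a$ with probability $\beta(q,a)$ when $\bH$ is in state $q$. The agent can enter $C$ in fewer than $m$ steps and then follow $\beta$ forever without violating $\cL$. Since $\phi$ is a combination of cycles, the flow into $q$ equals $\nu(q)$. Together with $\mu P_a=\mu$, this shows that $\nu\otimes\mu$ is invariant for the resulting Markov chain on $C\times\cS$.

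\begin{lemma}\label{lem:hit}
Fix a pair $(s^*,a^*)$. In each class $x$ choose a state $q_x$ with an internal $a^*$-transition, and let $Z$ be the set of all points $(q_x,s^*)$. From any point of $C\times\cS$, the expected time to reach $Z$ under $\beta$ is at most $2k^29^kT/\phi_0$.
\end{lemma}

The proof, given in Appendix A, is a quantitative form of Lemma \ref{lem:fold}.

\begin{theorem}\label{th:cost}
In every communicating measure-preserving environment with at least two states, an uninterrupted run of $\beta$ from any point of $C\times\cS$ has the following properties.
\begin{itemize}
\item[(i)] Almost surely, each pair $(s,a)$ has long-run frequency at least $\dfrac1{2k}\cdot\dfrac{\mu(s)}{|\cA|}$.
\item[(ii)] Each pair is visited within expected time $12\,k^6\,9^k|\cA|^2\,T$.
\end{itemize}
The order $1/k$ in (i) cannot be improved by any choice of policy.
\end{theorem}

\begin{proof}
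(i) The invariant vector $\nu\otimes\mu$ is positive, so the starting point lies in a recurrent class $R$. Since $\beta$ is positive on all internal transitions, $R$ is closed and Lemma \ref{lem:fold} applies. Invariance of $\mu$ gives $\mu(R_{x\cdot a})=\mu(R_x\cdot a)\ge\mu(R_x)$. The folding is strongly connected, so all the sets $R_x$ have the same measure $r>0$.

Let $N(s)$ be the number of classes $x$ with $s\in R_x$. Each action permutes the classes, so $N(t)\ge N(s)$ whenever $P_a(s,t)>0$. By communication $N$ is constant, and averaging against $\mu$ gives $N=jr$. The stationary distribution on $R$ is $\nu(q)\mu(s)/r$. By the ergodic theorem and (\ref{eq:flow}), the frequency of $(s,a)$ is
\[
\frac{\mu(s)}{r}\sum_{x:\,s\in R_x}\ \sum_{q\in x}\phi(q,a)\ \ge\ \frac{\mu(s)}{r}\cdot\frac{jr}{2jk|\cA|}=\frac{\mu(s)}{2k|\cA|}.
\]

(ii) Fix $(s^*,a^*)$ and $Z$ as in Lemma \ref{lem:hit}. Divide the run into rounds, each consisting of a wait for $Z$ and one more action. Conditionally on the past, a round has expected length at most $1+2k^29^kT/\phi_0\le3k^29^kT/\phi_0$, and ends with $a^*$ with probability at least $\phi_0$. The expected time to visit $(s^*,a^*)$ is thus at most $3k^29^kT/\phi_0^2$, which is the stated bound.

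For the last claim, let $\cA=\{a,b\}$ and $\cQ=\{0,\dots,k-1\}$. Put $i\cdot b=\min(i+1,k-1)$ and $(k-1)\cdot a=0$, with $a$ undefined elsewhere. Rule (2) merges all states, so the folding is complete. In any run, $a$ has frequency at most $1/k$. So no policy can give every pair $(s,a)$ a frequency above $\mu(s)/k$, which is $2/k$ times the unconstrained frequency.
\end{proof}

\section{Deciding Preservation under Other Prior Knowledge}\label{sec:other}

\subsection{Mazes}

A deterministic grid with walls is in general not returning, and needs a different test. Suppose that the actions come in pairs of distinct opposites $a,\bar a$. A {\em maze} is a deterministic communicating environment in which $s\cdot a=t\ne s$ implies $t\cdot\bar a=s$. Every connected grid with walls is a maze, but a maze need not be planar.

For $X\subseteq\cQ$, let $X\cdot a$ be the set of those states $q\cdot a$, with $q\in X$, that are defined. A {\em link} is a triple $(X,a,Y)$ with $X\cdot a\subseteq Y$ and $Y\cdot\bar a\subseteq X$. Its reverse $(Y,\bar a,X)$ is also a link. Introduce unknowns $n_X\ge0$ for the subsets of $\cQ$, and $e_{X,a,Y}=e_{Y,\bar a,X}\ge0$ for the links. For all $X$ and $a$, require
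\begin{equation}\label{eq:lp}
\sum_Ye_{X,a,Y}\le n_X,\qquad\mbox{with equality if }X\cdot a\not\subseteq X.
\end{equation}
Call a set or a link {\em usable} if its unknown is positive in some solution.

\begin{theorem}\label{th:maze}
$\cL$ fails to preserve optimality in some maze if and only if there are usable sets $X_0,\dots,X_t$, with $t\ge0$, and usable links $(X_{i-1},c_i,X_i)$ such that
\[
q^\circ\in X_0,\qquad c_{i+1}\ne\bar c_i\ \ (1\le i<t),\qquad X_t\cdot c=\varnothing\mbox{ for some action }c .
\]
This can be decided in time $(2^m|\cA|)^{O(1)}$.
\end{theorem}

\begin{proof}
For the {\sf ONLY-IF} case, take a maze with an uncovered pair $(s^*,c)$. Define the {\em type} of a state $s$ to be $\{q^\circ\cdot l:l\in\cL,\ s^\circ\cdot l=s\}$. Let $n_X$ count the states of type $X$. Let $e_{X,a,Y}$ count the states $s$ of type $X$ such that $s\cdot a\ne s$ and $s\cdot a$ has type $Y$. Moves can be reversed, so these counts vanish outside the links and agree on reversed links. If $X\cdot a\not\subseteq X$, then $a$ fixes no state of type $X$. Hence (\ref{eq:lp}) holds. A shortest path from $s^\circ$ to $s^*$ never stays in place or reverses a move, so its types form the required sequence.

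For the {\sf IF} case, note that the solutions form a rational cone. By adding and scaling solutions, obtain an integer solution in which each usable unknown is at least $t+1$. Create $n_X$ points of type $X$, each with one port for every action. For each pair of mutually reversed links $(X,a,Y)$ and $(Y,\bar a,X)$, we make $e_{X,a,Y}$ connections. Each connection joins a free $a$-port of a point of type $X$ to a free $\bar a$-port of a point of type $Y$.

First make the $t$ connections of the given sequence, on $t+1$ distinct points. No port is needed twice, since $c_{i+1}\ne\bar c_i$. Then make the other connections in any order. By (\ref{eq:lp}) there are enough free ports, and an $a$-port of type $X$ remains free only if $X\cdot a\subseteq X$. Let an action follow the connection at its port, and leave the point fixed if the port is free. The points connected to the first point of the sequence form a maze, which we start at that point.

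By induction on its length, a string of $\cL$ that leads to a point of type $X$ takes $\bH$ into $X$. Hence $c$ is never enabled at the last point of the sequence.

Finally, each usability question is a linear program with $O(4^m|\cA|)$ unknowns. The sequence is found by a graph search that records the current set and the last action.
\end{proof}

\subsection{Environments of bounded size}

In tabular learning the number of states is often known. Using this knowledge exactly is computationally hard.

\begin{theorem}\label{th:conp}
Given $\cA$, $\bH$ and $n$, it is coNP-complete to decide whether $\cL$ preserves optimality in every communicating environment with at most $n$ states. The problem is already coNP-hard for $n=4$.
\end{theorem}

\begin{proof}
For $n\ge m$, Theorem \ref{th:main}(a) decides the question. For $n<m$, the supports of the matrices of an uncovered environment form a certificate that can be checked in polynomial time. So the problem is in coNP.

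For hardness, take a simple graph $(V,E)$ and let $\cA=V\cup\{z,c\}$, with two new actions $z$ and $c$. Let $\cA^{\le3}$ be the set of strings of length at most three. Let $W$ consist of $\cA^{\le3}\setminus\{z^3\}$ and the strings
\[
z^3vz^3\quad(v\in V),\qquad z^3u\,z^{3-i}\,v\,z^{3-i}\quad(\{u,v\}\in E,\ i\in\{1,2,3\}).
\]
Let $\cL$ be the prefix closure of $\cA^{\le3}(\cA\setminus\{c\})\cup Wc$. Its prefix tree has polynomial size, and $lc\in\cL$ exactly when $l\in W$. In an environment with at most four states, every state is reached by a string in $\cA^{\le3}$. So covering fails exactly when some state is reached by no string of $W$. We show that this is possible if and only if the graph is 3-colorable.

Given a proper coloring $\chi:V\to\{1,2,3\}$, take the states $0,1,2,3$ and start at $0$. Let $z$ add one modulo four, and let $c$ send every state to $0$. Let $v$ send $3$ to $\chi(v)$ and every other state to $0$. This environment is communicating. Among the strings in $\cA^{\le3}$, only $z^3$ ends at $3$. The string $z^3vz^3$ ends at $\chi(v)-1\ne3$. The string $z^3uz^{3-i}vz^{3-i}$ ends at $3$ only if $\chi(u)=\chi(v)=i$. Hence no string of $W$ ends at $3$.

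Conversely, suppose that some state is reached by no string of $W$. Then it has distance exactly three from $s^\circ$ and is reached by $z^3$. Number the states along such a path $0,1,2,3$; these are all the states. Choose $\chi(v)\in3\cdot v$ for each vertex $v$. If $\chi(v)=0$, then $z^3vz^3$ reaches $3$. If adjacent vertices $u,v$ have the same value $i\in\{1,2,3\}$, then $z^3uz^{3-i}vz^{3-i}$ reaches $3$. Both are excluded, so $\chi$ is a proper 3-coloring.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem \ref{th:main} shows how much must be known about the environment. If it is only known to be communicating, a specification can be certified only when some action sequence switches the constraint off for good. If it is also known to be returning or lazy, constraints that stay in force forever can be certified. The certificate uses neither the number of states nor any transition probability. Remark \ref{rem:unc} extends the criteria to uncontrollable actions, the second limitation discussed in \cite{chen}.

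Some questions remain. We do not know whether the maze test can be carried out in polynomial time, or whether the problem is decidable for planar grids alone. The factor in Theorem \ref{th:cost}(ii) is exponential in $k$, and we do not claim that it is optimal. Specifications that refer to observed states would require different criteria.

\section{Conclusion}\label{sec:conclusion}

In a finite stochastic environment, covering is exactly the condition under which a constrained agent can learn the intrinsic optimums for every reward function. For communicating, returning and lazy environments, we have replaced it by necessary and sufficient conditions on the specification automaton alone. Optimality preservation throughout these classes can thus be decided in nearly linear time, before learning begins and without a model.

\appendix
\section*{Appendix A: Proof of Lemma \ref{lem:hit}}

Let $\|\cdot\|$ be the norm of $L^2(\mu)$. For functions $f,g$ on $\cS$, put
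\[
D_a(f,g)=\Big(\sum_{s,t}\mu(s)P_a(s,t)\,(f(s)-g(t))^2\Big)^{1/2}.
\]
Both marginals of the measure $\mu(s)P_a(s,t)$ equal $\mu$. The triangle inequality for this measure gives
\begin{align}
\big|\,\|f-f'\|-\|g-g'\|\,\big|&\le D_a(f,g)+D_a(f',g'),\label{eq:t1}\\
D_a(f',g')&\le D_a(f,g)+\|f-f'\|+\|g-g'\|.\label{eq:t2}
\end{align}
The Dirichlet form of $\widehat P$ is $\mathcal E(f)=\frac1{2|\cA|}\sum_aD_a(f,f)^2$. For an irreducible reversible chain, the expected commute time between distinct states $s,t$ is the supremum of $(f(s)-f(t))^2/\mathcal E(f)$ over nonconstant $f$ \cite[Chapter 3]{af}. It is also at least the mean return time $1/\mu(s)$. Therefore
\begin{equation}\label{eq:commute}
|f(s)-f(t)|\le\sqrt T\,\max_aD_a(f,f),\qquad |f(s)|\le\sqrt T\,\|f\| .
\end{equation}

By Lemma \ref{lem:fold}, the set of points reachable from any point of $C\times\cS$ meets $Z$. So the expected hitting time $h(q,s)$ of $Z$ is finite. Write $h_q=h(q,\cdot)$ and $h_{\max}=\max h$. Let $\eta$ be the maximum of $D_a(h_q,h_{q\cdot a})$ over the internal transitions.

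Let $K$ be the transition matrix of the chain on $C\times\cS$. Then $h=0$ on $Z$, and $(I-K)h=1$ outside $Z$. Since $\nu\otimes\mu$ is invariant,
\begin{equation}\label{eq:energy}
\frac{\phi_0\eta^2}{2}\le\frac12\sum_{(q,a)}\phi(q,a)D_a(h_q,h_{q\cdot a})^2
=\langle h,(I-K)h\rangle_{\nu\otimes\mu}\le h_{\max},
\end{equation}
where the sum is over the internal transitions.

We next follow the folding process. We claim that, after $i$ merges, $\|h_p-h_q\|\le d_i:=(3^i-1)\eta$ for any $p,q$ in the same class. This is trivial for $i=0$. By (\ref{eq:t1}), the two endpoints that cause the next merge have functions at distance at most $d_i+2\eta$. Any two states of the merged class then have functions at distance at most $3d_i+2\eta=d_{i+1}$. There are at most $k-1$ merges, so distances within a final class are at most $d=(3^{k-1}-1)\eta$.

For each class $x$ and action $a$, some internal $a$-transition goes from $x$ to $x\cdot a$. By (\ref{eq:t2}),
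\[
D_a(h_{q_x},h_{q_{x\cdot a}})\le2d+\eta .
\]
Put $f=\sum_xh_{q_x}$. Since $a$ permutes the classes, summing gives $D_a(f,f)\le k(2d+\eta)$. Also $f(s^*)=0$, so (\ref{eq:commute}) gives $f(s)\le k(2d+\eta)\sqrt T$ for all $s$. As $h\ge0$, every point $(q,s)$ satisfies
\[
h(q,s)\le f(s)+|h_q(s)-h_{q_{[q]}}(s)|\le\big(k(2d+\eta)+d\big)\sqrt T\le k\,3^k\eta\sqrt T .
\]
Together with (\ref{eq:energy}), this yields $h_{\max}^2\le k^29^kT\eta^2\le2k^29^kT\,h_{\max}/\phi_0$, and the lemma follows. \hfill$\Box$

\end{document}
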